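\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1}.}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\Diag}{Diag}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Stacked Identity-aware Graph Neural Networks\\ Determine the Matching Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing Graph Neural Networks (GNNs) see a graph through its homomorphism counts from trees. These counts determine the fractional matching number, but not the size of a maximum matching. Identity-aware GNNs (ID-GNNs) let each node also count the walks that return to it. Here we prove that this operation closes the gap, provided that it is repeated and that the walks are weighted by the current node embeddings. For every $n$, a network with $2n$ such rounds outputs the maximum matching size of every graph with at most $n$ nodes, together with its Gallai--Edmonds decomposition. The information used is exactly the homomorphism counts from \emph{cacti}, the connected graphs whose blocks are edges or cycles. We further show that cacti are necessary: homomorphism counts from a minor-closed class determine the matching number \emph{if and only if} the class contains every cactus. Repetition is necessary too, since ID-GNNs stacked through their node embeddings need $\Omega(\log n)$ passes, whatever the depth of each pass. The main step is an averaging theorem for matchings, which assumes no symmetry and uses no coloring of node pairs.
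\end{abstract}

\section{Introduction}

Message passing GNNs are at most as expressive as the 1-Weisfeiler-Lehman (1-WL) test \cite{xu,morris}, which distinguishes two graphs exactly when some tree has different numbers of homomorphisms to them \cite{dvorak,dgr}. You, Gomes-Selman, Ying and Leskovec \cite{you} asked how little has to be added to get past this limit. Their ID-GNN marks the node being embedded, and its fast version keeps only the numbers of closed walks at that node. They showed that the mark gives access to clustering coefficients and distances.

How far does this small addition reach? Maximum matching is a natural test. The 1-WL test determines the fractional matching number \cite{gkms}, but it confuses a hexagon, which has a perfect matching, with two triangles, which have none. Closed walks separate these two graphs. In general, however, the obstacles to a matching are odd node sets of arbitrary size and shape \cite{edmonds}. Even the existence of a constant $k$ such that $k$-WL determines the matching number is a substantial theorem. It follows from the work of Anderson, Dawar and Holm \cite{adh}, who answered a question of Blass, Gurevich and Shelah \cite{bgs} by expressing the ellipsoid method in fixed-point logic with counting.

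\xhdr{Present work}
We show that closed walks at single nodes carry all the information that is needed. We study a \emph{stacked} form of ID-GNN-Fast, in which each round counts closed walks with weights that depend on the node embeddings of the previous round. Only one vector per node is kept between rounds.

The difficulty is that such a network learns little about individual edges. Two edges whose ends look alike may play different roles, so we cannot average a matching over classes of edges and expect to stay in the matching polytope. We keep only the averaged \emph{degrees}, and rebuild the edge weights from effective resistances. The network does not compute the resistance of an edge, but closed walks determine the sum of the resistances around a node, and this is enough.

Our contributions are:
\textbf{(1)} Stacked ID-GNN-Fast, with a linear number of rounds, determines the matching number and the Gallai--Edmonds decomposition of every graph. If the walks also record edge weights, it determines the minimum weight of a perfect matching.
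\textbf{(2)} Among minor-closed classes of patterns, those whose homomorphism counts determine the matching number are exactly those that contain all cacti.
\textbf{(3)} No bounded number of ID-GNN passes, stacked through node embeddings, decides whether a perfect matching exists.

These are results on expressive power. The networks depend on the size bound $n$, they output optimal values and node labels rather than a particular matching, and we make no claim about training.

\section{Related Work}

\xhdr{Expressive power of node marking}
Subgraph GNNs that mark one node at a time can detect cut nodes and bridges \cite{biconn}. They are strictly weaker than the 2-dimensional (folklore) WL test \cite{hierarchy}, and several have been characterized by homomorphism counts \cite{homexp}. Our model is a special case of these architectures. It is also a node-level analogue of walk refinement \cite{lps}, which colors all pairs of nodes and has the full power of 2-WL.

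\xhdr{Matchings and graph invariants}
The closest result is that of Anderson, Dawar and Holm \cite{adh}, whose separation oracle defines a minimum cut for each pair of nodes. We obtain the matching number from an invariant strictly below 2-WL, and we identify the smallest minor-closed pattern class that suffices. The spectrum does not suffice, even for regular graphs \cite{bch}.

\xhdr{Spanning trees, resistances and cuts}
Godsil \cite{godsil} used spanning tree counts to bound edge connectivity in association schemes. Sun, Yang and Xu \cite{syx} obtained the sharp bound using resistances. A related argument, due to Fiedler and developed by Devriendt \cite{devriendt}, shows that positive resistance curvature implies toughness. It yields matchings when all nodes have the same closed-walk counts, and it is the starting point of our proof. We also use contraction of tight sets \cite{pr,schrijver} and the moat analysis of Steiner trees \cite{gw}. Our lower bound nests the parity twist of Cai, F\"urer and Immerman \cite{cfi}, and analyzes homomorphisms in the spirit of Roberson \cite{roberson}.

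\section{Preliminaries}

A graph $G=(V,E)$ is finite and simple, with adjacency matrix $A$ and matching number $\nu(G)$. We write $J$ for the all-ones matrix, $\circ$ for the entrywise product, $\Diag(M)$ for the diagonal part of $M$, and $P_X$ for the diagonal projection onto $X\subseteq V$. For edge weights $x$, let $x[S]$ be the total weight inside $S$ and $x(\delta S)$ the total weight leaving $S$.

A \emph{cactus} is a connected graph whose blocks are edges or cycles; a single node is a cactus. Homomorphism counts from a class $\cF$ \emph{determine} a parameter if it agrees on any two graphs $G,G'$ with $\hom(F,G)=\hom(F,G')$ for all $F\in\cF$.

One \emph{pass} of ID-GNN-Full \cite{you} embeds $v$ by running message passing in which messages sent by $v$ use their own parameters. The output is the final state of $v$. \emph{Stacking} passes means using the outputs of one pass as the node features of the next.

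We use three classical theorems.
\begin{itemize}
\item \emph{Edmonds} \cite{edmonds}. Weights $x\ge0$ lie in the matching polytope, the convex hull of the matchings, if and only if all degrees are at most $1$ and $|S|-2x[S]\ge1$ for every $S$ of odd size.
\item \emph{Gallai--Edmonds} \cite{lp}. Let $D$ be the set of nodes missed by some maximum matching, and $D'$ the set of their neighbors outside $D$. Each component of $G[D]$ is factor-critical, meaning that deleting any one node leaves a graph with a perfect matching. The number of these components is $|V|-2\nu(G)+|D'|$. The \emph{decomposition} is the partition into $D$, $D'$ and the rest.
\item \emph{Kirchhoff} \cite{lyons}. Draw a spanning tree of a connected weighted multigraph with probability proportional to the product of its weights. Each edge appears with probability equal to its weight times the effective resistance between its ends.
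\end{itemize}

\section{Stacked Identity-aware Graph Neural Networks}

\subsection{Stacked ID-GNN-Fast: Counting Closed Walks Repeatedly}

\xhdr{The network}
Start from constant embeddings $\mb h_v$. One round applies MLPs $g_1,\dots,g_K$ and $\textsc{Upd}$ as follows, where $\Gamma_i$ is the diagonal matrix with entries $g_i(\mb h_u)$:
\begin{equation}\label{eq:round}
\mb c_v[k]=(\Gamma_1A\,\Gamma_2A\cdots\Gamma_kA)_{vv}\quad(k=1,\dots,K),\qquad
\mb h_v\leftarrow\textsc{Upd}(\mb h_v,\mb c_v).
\end{equation}
With $\Gamma_i=I$, the vector $\mb c_v$ is the feature vector of ID-GNN-Fast. A pass of ID-GNN-Full can simulate a round: it starts from the indicator row vector of $v$ and multiplies by $\Gamma_kA$ in layer $k$.

\xhdr{Closed-walk refinement}
The corresponding coloring procedure starts with one color. In each round, a node appends to its color the number of closed walks at that node with each possible color sequence. When the partition stops changing, the coloring is \emph{stable}. To compare two graphs we run the procedure on their disjoint union. They are \emph{equivalent} if every stable class has equally many nodes in both.

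\xhdr{Diagonal algebras}
A \emph{diagonal algebra} on $V$ is a real algebra $\cA$ of $V\times V$ matrices that contains $I$ and $J$ and is closed under transposition and under $\Diag$. Its diagonal matrices are exactly those that are constant on the \emph{classes} of a certain partition of $V$. For a stable coloring, $A$, $J$ and the color projections generate a diagonal algebra whose classes are the color classes (Appendix~\ref{app:upper}). The coherent algebra computed by 2-WL is closed under all entrywise products. Here we have only the entrywise product with $I$.

\subsection{Expressive Power: Theoretical Results}

\xhdr{Matchings can be averaged over classes}
If the classes were the orbits of a group, we could spread a matching evenly over them by applying a random automorphism. The same conclusion holds without a group.

\begin{proposition}\label{prop:avg}
Let $\cA$ be a diagonal algebra, let $W\in\cA$ be symmetric and nonnegative with zero diagonal, and let $G$ be the graph of its nonzero entries. For every matching $M$ of $G$ there is a probability distribution on the matchings of $G$ that covers each node $v$ with probability equal to the fraction of the class of $v$ covered by $M$.
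\end{proposition}

We first prove a min--max theorem for connectivity to a root. The total weight between any two classes is prescribed, and we distribute it so that the only small cuts are those forced by the class structure. This gives Edmonds' inequalities except inside weakly attached clusters. A parity argument shows that these clusters have perfect matchings, which supply the missing weight. The full proof is in Appendix~\ref{app:avg}.

\xhdr{Stacked ID-GNN-Fast determines the matching number}

\begin{proposition}\label{prop:net}
Equivalent graphs have the same matching number. Moreover, for every $n$ there is a network of the form \eqref{eq:round}, with $2n$ rounds and $K=2n$, that is correct on all graphs with at most $n$ nodes in the following sense. A node-level MLP outputs the part of the Gallai--Edmonds decomposition that contains the node, and another outputs numbers whose sum is $\nu(G)$.
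\end{proposition}

Averaging a maximum matching gives a distribution on maximum matchings. So if one node of a class can be missed, all of them can. The matching number is then read off from the Gallai--Edmonds theorem.

\xhdr{Extension to edge weights}
For edge-weighted graphs, let the refinement record the sequence of edge weights along each closed walk, as well as the sequence of colors.

\begin{proposition}\label{prop:weights}
Edge-weighted graphs that are equivalent under this refinement have the same minimum weight of a perfect matching (taken to be infinite if there is none).
\end{proposition}

Each step of Edmonds' primal-dual method is governed by a Gallai--Edmonds decomposition of a contracted graph, to which Proposition~\ref{prop:avg} still applies. Appendix~\ref{app:upper} proves Propositions~\ref{prop:net} and~\ref{prop:weights}.

\subsection{Expressive Power: What Cannot Be Removed}

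\xhdr{Cacti are exactly the patterns that are needed}

\begin{proposition}\label{prop:cacti}
For a minor-closed class $\cF$ of graphs, the following are equivalent.
\begin{enumerate}
\item[(a)] Homomorphism counts from $\cF$ determine the matching number.
\item[(b)] Homomorphism counts from $\cF$ determine whether a perfect matching exists.
\item[(c)] $\cF$ contains every cactus.
\end{enumerate}
\end{proposition}

Two graphs are equivalent exactly when they have the same cactus counts, so (c) implies (a). For the converse we turn the difference between one even cycle and two odd cycles into a switch, which acts either as an edge or as a missing edge. We build the next pair of cycles out of these switches, and repeat. A pattern that detects the outermost switch must contain deeply nested cycles, and hence any prescribed cactus as a minor.

\xhdr{Stacking is necessary}
The same graphs defeat any fixed number of passes of the full model.

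\begin{proposition}\label{prop:rounds}
For every $r$ there are two graphs without node features, each with fewer than $5\cdot28^{r+1}$ nodes, such that exactly one has a perfect matching, while any $r$ stacked passes of ID-GNN-Full, of any depth and width, give them the same multiset of node embeddings.
\end{proposition}

Appendix~\ref{app:lower} proves Propositions~\ref{prop:cacti} and~\ref{prop:rounds}.

\section{Conclusion}

Tree counts determine the fractional matching number, and cactus counts determine the integral one. No minor-closed class that omits a cactus does so. Counting closed walks at nodes, the operation behind ID-GNN-Fast, captures exactly the cactus counts once it is weighted and repeated. The number of rounds needed for the matching number lies between $\Omega(\log n)$ and $2n$, and we leave this gap open.

\appendix

\section{Proof of Proposition \ref{prop:avg}}\label{app:avg}

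\subsection{Operations on diagonal algebras}

\begin{lemma}\label{lem:alg}
Let $\cA$ be a diagonal algebra.
\begin{enumerate}
\item[(a)] For $M,N\in\cA$, the row sums of $M\circ N$ are constant on classes.
\item[(b)] Let $W\in\cA$ be symmetric and nonnegative, with Laplacian $L$. Then $\cA$ contains the pseudoinverse $L^+$ and the $0/1$ matrix of the relation ``same component''. Components that meet a common class contain equally many nodes of every class.
\item[(c)] The principal submatrices on a union of classes form a diagonal algebra with those classes.
\item[(d)] Let $Q$ be the node--part incidence matrix of a partition with $QQ^\top\in\cA$. Then $\cA'=Q^\top\cA Q$ is a diagonal algebra on the parts, and $Q\cA'Q^\top\subseteq\cA$. The parts that meet a given class of $\cA$ form a class of $\cA'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The row sums are the diagonal entries of $MN^\top$.

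(b) By (a) with $N=J$ we have $L\in\cA$. The matrices $L^+$ and $\Pi=I-LL^+$ are polynomials in $L$. The relation matrix is $R=\Diag(\Pi)^{-1}\Pi$. The row sums of $RP_X$ give the last claim.

(c) is immediate.

(d) Put $R=QQ^\top$, and let $\Sigma\in\cA$ be the diagonal matrix of its row sums. The space $\cA'$ is closed under products because $R\in\cA$, and it is closed under transposition. It contains $I=Q^\top\Sigma^{-1}Q$ and $J=Q^\top\Sigma^{-1}J\Sigma^{-1}Q$. Also $Q(Q^\top MQ)Q^\top=RMR\in\cA$. The diagonal entry of $Q^\top MQ$ at a part $B$ is $(RMR)_{vv}$ for any $v\in B$. Hence
\[
\Diag(Q^\top MQ)=Q^\top\Sigma^{-1}\Diag(RMR)Q\in\cA',
\]
and this diagonal is constant on the parts that meet a class $X$. Those parts are the support of the diagonal matrix $Q^\top P_XQ$, so they form a class.
\end{proof}

\subsection{Systems and their realizations}

\xhdr{Types and weightings}
A \emph{type} is a nonzero symmetric nonnegative matrix $N\in\cA$ with zero diagonal, supported on $(X\times Y)\cup(Y\times X)$ for two classes $X,Y$, possibly equal. Its \emph{edges} are the pairs in its support. Every node of $X\cup Y$ lies on one, by Lemma~\ref{lem:alg}(a).

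A \emph{weighting} of $N$ is a symmetric nonnegative matrix $N\circ M$ with $M\in\cA$. We may always take $M$ symmetric with zero diagonal. The \emph{total} of a weighting is its sum over unordered pairs. The weightings of $N$ form a convex cone containing $N$. By Lemma~\ref{lem:alg}(a), the total $t$ determines all degrees: each node of $X$ has degree $t/|X|$ if $X\ne Y$, and $2t/|X|$ if $X=Y$.

\begin{lemma}\label{lem:forest}
Let $N_1,\dots,N_k$ be types, and let $c_j$ be the number of components of the graph on $V$ formed by the first $j$. There are weightings $z_j$ of $N_j$, with totals $c_{j-1}-c_j$, whose sum $z$ satisfies $z[S]\le|S|-1$ for all nonempty $S$.
\end{lemma}

\begin{proof}
Contract the components of the first $j-1$ types, with incidence matrix $Q$. Give the edges of $N_j$ the conductances $N_j(u,v)$, and draw a random spanning tree in each component of the resulting multigraph. Let $L$ be its Laplacian and put $\Delta=\Diag(L^+)$. By Kirchhoff's theorem, the edge probabilities are
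\[
z_j=N_j\circ Q(\Delta J+J\Delta-2L^+)Q^\top .
\]
This is a weighting by Lemma~\ref{lem:alg}(b,d), and it has the stated total. The edges drawn for all $j$ together form a forest, which gives the inequality.
\end{proof}

\xhdr{Systems}
A \emph{system} consists of a diagonal algebra, a list of types $N_i$, \emph{loads} $t_i\ge0$, and a \emph{leak} $p:V\to\mathbb R_{\ge0}$ that is constant on classes. One may think of $p(v)$ as the weight of an edge from $v$ to an external root. A \emph{realization} is a sum $x$ of weightings of the $N_i$ with totals $t_i$. The number $d(v)=p(v)+x(\delta\{v\})$ is constant on classes and is the same for all realizations. The \emph{cut function} is
\[
f(S)=p(S)+x(\delta S)=d(S)-2x[S].
\]

The \emph{diagram} of the system is the multigraph, with loops allowed, whose vertices are the classes and whose edges are the types. A subdiagram $\sigma$ defines a graph $G_\sigma$ on the union $V_\sigma$ of its classes, with the edges of its types. Let $c(\sigma)$ be the number of components of $G_\sigma$, and put
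\[
\partial(\sigma)=d(V_\sigma)-2\sum_{i\in\sigma}t_i .
\]
Thus $\partial(\sigma)$ is the leak of $V_\sigma$, plus the load of each type outside $\sigma$ counted once for each of its ends in $\sigma$. For connected $\sigma$ and a class $X$, put
\[
\kappa(\sigma)=\frac{\partial(\sigma)}{c(\sigma)},\qquad
\lambda(X)=\min\{\kappa(\sigma):\sigma\text{ connected},\ X\in\sigma\}.
\]
If $\sigma$ is connected, every component $B$ of $G_\sigma$ meets every class of $\sigma$. By Lemma~\ref{lem:alg}(b), it contains a fraction $1/c(\sigma)$ of each. Hence every realization satisfies
\begin{equation}\label{eq:weak}
f(B)\le\kappa(\sigma),
\end{equation}
with equality when the types outside $\sigma$ put no weight inside $B$.

\xhdr{Restriction and contraction}
The \emph{inner system} of $\sigma$ has the classes, types and loads of $\sigma$, with the degrees of all other types added to the leak. This preserves $d$, and it preserves $\kappa$ on subdiagrams of $\sigma$.

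Call a connected $\sigma$ \emph{closed} if no type outside $\sigma$ has all its edges inside components of $G_\sigma$. Given closed subdiagrams $\sigma_1,\dots,\sigma_a$ with disjoint classes, partition $V$ into the components of the $G_{\sigma_j}$ and the remaining single nodes. The \emph{quotient system} lives on these parts, with the algebra of Lemma~\ref{lem:alg}(d). Each $\sigma_j$ becomes one class, and leaks are added within parts. Each remaining type $N$ keeps its load and becomes $N'=Q^\top NQ-\Diag(Q^\top NQ)$, which is nonzero by closedness. A part that comes from $\sigma_j$ has $d=\kappa(\sigma_j)$. A connected subdiagram of the quotient lifts, by expanding the contracted classes, to a connected subdiagram with the same $\partial$, $c$ and $\kappa$.

A weighting $N'\circ M'$, with $M'$ symmetric and of zero diagonal, lifts to the weighting $N\circ QM'Q^\top$. The lift has the same weight between any two parts and no weight inside a part. To \emph{glue} means to add the lift of a realization of the quotient to nonnegative weights on the edges of each $G_{\sigma_j}$ that have the degrees prescribed by the loads of $\sigma_j$. The glued weights have the prescribed degrees. Their cut function agrees with the inner one on subsets of a part, and with that of the quotient on unions of parts. If the inner weights are realizations, so are the glued weights.

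Call $u\in B$ a \emph{center} of the part $B$ if $f(S)\ge f(B)$ whenever $u\in S\subseteq B$. A single node is its own center.

\begin{lemma}\label{lem:glue}
Suppose that a center has been chosen in every part. For $S\subseteq V$, let $\widehat S$ be the union of the parts whose chosen center lies in $S$.
\begin{enumerate}
\item[(a)] $f(S)\ge f(\widehat S)$.
\item[(b)] If $B$ is a part with $f(U)\ge f(B)$ for every union of parts $U\supseteq B$, then $f(S)\ge f(S\cap B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $p,x\ge0$, both $f(S\cup B)+f(S\cap B)$ and $f(S\setminus B)+f(B\setminus S)$ are at most $f(S)+f(B)$. If the center of $B$ lies in $S$, the first bound gives $f(S\cup B)\le f(S)$. Otherwise the second gives $f(S\setminus B)\le f(S)$. Treating the parts in turn proves (a). In (b), part (a) gives $f(S\cup B)\ge f(B)$, and the first bound finishes the proof.
\end{proof}

\subsection{Connectivity to the root}

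We now show that \eqref{eq:weak} is the only obstacle to connectivity. We start with a special case.

\begin{lemma}\label{lem:steiner}
Consider a system with a connected diagram whose graph has $c$ components. Let $V=T\sqcup Y$, where $T\ne\emptyset$ and $Y$ is either empty or a class with no loop in the diagram. Suppose that $d=1$ on $T$, that $p(V)=c$, and that $\kappa(\sigma)\ge1$ for every connected $\sigma$ containing a class of $T$. Then some realization has $f(S)\ge1$ for every $S$ that meets $T$.
\end{lemma}

\begin{proof}
Call a type \emph{direct} if both its ends lie in $T$. The other types are \emph{spokes}, and join $T$ to $Y$. For each unordered pair of spokes $i,j$, possibly equal, the off-diagonal part of $N_iP_YN_j+N_jP_YN_i$ is a type on $T$, unless it is zero. We call it a \emph{shortcut}.

A weighting of this shortcut, given by a symmetric $M$ with zero diagonal, can be routed through $Y$ by giving the path $u,y,v$ the weight $N_i(u,y)N_j(y,v)M(u,v)$. As a first edge, $uy$ then carries $N_i(u,y)(MN_j)(u,y)$. So the first edges form a weighting of $N_i$, and likewise the second edges form a weighting of $N_j$. Both have the same total as the weighting of the shortcut.

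\emph{Step 1: choosing forests.}
Apply Lemma~\ref{lem:forest} on $T$ to the direct types and shortcuts, in any order, and route the shortcuts. Let $u_i$ be the total that this places on type $i$. We claim that some convex combination of the vectors $u$, over all orders, has $u_i=2t_i$ on direct types and $u_i\le2t_i$ on spokes. By the separation theorem, it suffices to show the following: for all costs $\gamma_i$ that are nonnegative on spokes, some order gives $\gamma\cdot u\le2\gamma\cdot t$.

Give the shortcut $\{i,j\}$ the cost $\gamma_i+\gamma_j$, and order by increasing cost. Let $k(\theta)$ be the number of components on $T$ formed by the direct types and shortcuts of cost at most $\theta$. For large $\theta$ it equals $c$, and
\begin{equation}\label{eq:kruskal}
\gamma\cdot u=\int_0^\infty(k(\theta)-c)\,d\theta-\int_{-\infty}^0(|T|-k(\theta))\,d\theta .
\end{equation}
Let $\gamma_*$ be the least cost of a spoke, if there is one. Let $\sigma_\theta$ consist of the classes of $T$, the direct types of cost at most $\theta$ and, when $\theta\ge2\gamma_*$, the class $Y$ with the spokes satisfying $\gamma_i+\gamma_*\le\theta$. Every node of $Y$ has a neighbor along a cheapest spoke. Each of its other neighbors in $G_{\sigma_\theta}$ is joined to that one by a shortcut of cost at most $\theta$. Conversely, such shortcuts use only spokes of $\sigma_\theta$. Hence $k(\theta)=c(\sigma_\theta)$. Each connected piece of $\sigma_\theta$ contains a class of $T$, so $k(\theta)\le\partial(\sigma_\theta)$.

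For $\theta\ge0$, the leak contributes at most $c$ to $\partial(\sigma_\theta)$. A direct type contributes $2t_i$ while $\theta<\gamma_i$. A spoke contributes $t_i$ while $\theta<2\gamma_*$ and $2t_i$ while $2\gamma_*\le\theta<\gamma_i+\gamma_*$, which integrates to $2t_i\gamma_i$. So the first integral in \eqref{eq:kruskal} is at most $2\sum_it_i\max(\gamma_i,0)$. For $\theta<0$ we have $\partial(\sigma_\theta)=|T|-2\sum_{\gamma_i\le\theta}t_i$. So the second integral is at least $2\sum_it_i\max(-\gamma_i,0)$. This proves the claim.

\emph{Step 2: the realization.}
Let $z$ be the corresponding convex combination of forest weights on $T$. It has total $|T|-c$, and $z[S]\le|S|-1$ for nonempty $S\subseteq T$. Route $z/2$, and bring each spoke up to its load by adding a multiple of $N_i$. This is a realization. Let $e(v)$ be the degree of $v$ in the added weights. For $v\in T$,
\[
1=\tfrac12z(\delta\{v\})+p(v)+e(v).
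\]
Summing over $T$ gives $e(T)=c-p(T)=p(Y)$. Since $e(Y)=e(T)$ and both $e$ and $p$ are constant on $Y$, we have $e=p$ on $Y$.

Let $S'=S\cap T\ne\emptyset$. The routed weights contribute at least $z(\delta S')/2$ to $f(S)$. Added weight at $S'$ either leaves $S$ or ends in $S\cap Y$, and the amount ending there is at most $e(S\cap Y)=p(S\cap Y)$. Therefore
\[
f(S)\ge\tfrac12z(\delta S')+p(S')+e(S')=|S'|-z[S']\ge1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conn}
Every system has a realization such that $f(S)\ge\lambda(X)$ whenever $S$ meets the class $X$.
\end{lemma}

\begin{proof}
We use induction on the number $k$ of types. The case $k=0$ is clear. The connected pieces of the diagram can be treated separately, so assume that it is connected, with $m$ classes and $k\ge1$ types.

Fix the types, and consider the pointed polyhedral cone of nonnegative vectors $(t,p,\rho)$, with one requirement $\rho_X$ per class, such that
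\begin{equation}\label{eq:cone}
\kappa(\sigma)\ge\rho_X\qquad\text{for all connected $\sigma$ and all $X\in\sigma$.}
\end{equation}
These constraints are linear. We need a realization with $f(S)\ge\rho_X$ whenever $S$ meets $X$. The vectors that have one are closed under sums and positive multiples. So we may assume that $(t,p,\rho)$ spans an extreme ray. If some $t_i=0$, we delete that type and use induction. If $\rho=0$, any realization works. Assume neither happens.

\emph{Case 1: equality holds in \eqref{eq:cone} for some $(\sigma,X)$ where $\sigma$ has at least one type, but not all types.}
Then $\sigma$ is closed, since otherwise adding a type would lower $\kappa$ below $\rho_X$. Apply induction to the inner system with the requirements $\rho$, and to the quotient with requirement $\rho_X$ on the contracted class and $\rho$ elsewhere. Both satisfy \eqref{eq:cone}. Glue the two realizations. Each component $B$ of $G_\sigma$ has $f(B)=\rho_X$, so its nodes in $X$ are centers. Lemma~\ref{lem:glue}(a) gives the requirement of a node outside $V_\sigma$, and Lemma~\ref{lem:glue}(b) gives that of a node inside.

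\emph{Case 2: otherwise.}
Let $\eps$ be the value of $\kappa$ on the whole diagram. Since $\rho\ne0$, we have $\eps>0$, so some leak is positive. The only constraints \eqref{eq:cone} that can be tight are $d_X\ge\rho_X$ and $\eps\ge\rho_X$, where $d_X>0$ is the value of $d$ on $X$. Let $a$ be the number of classes with $\rho_X>0$, and $b$ the number with $d_X=\rho_X=\eps$. At most $a+b$ of the constraints are tight, and at least $k+1+a$ coordinates are positive. On an extreme ray, the number of positive coordinates exceeds the number of tight constraints by at most one. Hence $b\ge k\ge m-1$, and also $b\ge1$.

So all classes have $d_X=\rho_X=\eps$, except for at most one class $Y$. If $Y$ exists, then $k=m-1$, so the diagram is a tree and has no loop. Scale so that $\eps=1$ and apply Lemma~\ref{lem:steiner}. A set that meets $V\setminus Y$ has $f(S)\ge1\ge\max\rho$. A nonempty set $S\subseteq Y$ has $f(S)=d(S)\ge\rho_Y$.
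\end{proof}

\subsection{From connectivity to matchings}

Let $G$ be as in Proposition~\ref{prop:avg}. Take as types the nonzero restrictions of $W$ to unordered pairs of classes. Assume for now that the diagram is connected, and let $G$ have $c$ components. They contain equally many nodes of each class.

To a matching inside one component we associate the load vector whose $i$th entry is $c$ times its number of edges of type $i$. Call $t$ \emph{admissible} if it is a convex combination of such vectors. Its prescribed degrees are at most $1$, and we choose the leak so that $d=1$. Thus $f(S)=|S|-2x[S]$. Put
\[
\eps(t)=p(V)/c,\qquad\Lambda(t)=\max_X\lambda(X)\le\eps(t).
\]
Both are continuous in $t$. The number $\eps(t)$ is $\kappa$ of the whole diagram. It is also the mean number of nodes that the matchings in the combination miss in their own component.

For a connected subdiagram $\sigma$, each component of $G$ contains $c(\sigma)/c$ components of $G_\sigma$. Averaging over them shows that the restriction of an admissible $t$ to $\sigma$ is admissible for $G_\sigma$.

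\begin{lemma}\label{lem:match}
For every admissible $t$ there is a point $x$ of the matching polytope of $G$, with the degrees prescribed by $t$, such that each component of $G$ contains a node $u$ with $f(S)\ge\Lambda(t)$ for all $S\ni u$.
\end{lemma}

The point $x$ need not be a realization. Only its degrees are prescribed.

\begin{proof}
We use induction on the number of types. With no types, take $x=0$.

\emph{Step 1: some load is zero.}
Delete that type and apply induction to each connected piece of the remaining diagram. No value $\lambda(X)$ decreases, and each component of $G$ contains a component of every piece. So the sum of the resulting points works.

\emph{Step 2: all loads are positive, and $\eps(t)\ge1$ or $\Lambda(t)<\eps(t)$.}
A class $X$ of a connected subdiagram $\sigma$ is \emph{central} if $\kappa(\sigma')\ge\kappa(\sigma)$ for all connected $\sigma'\subseteq\sigma$ containing $X$. A \emph{cluster} is a closed connected subdiagram that has at least one type but not all types, has a central class, and has $\kappa<1$. Choose a family of clusters with disjoint classes, possibly empty, whose quotient has as few nodes as possible. We claim that in the quotient
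\begin{equation}\label{eq:flame}
\lambda(Z)=d_Z\qquad\text{for every class $Z$.}
\end{equation}

Suppose not. Let $\tau\ni Z$ attain $\lambda(Z)<d_Z\le1$. Then $\tau$ has at least one type, and it is closed because it minimizes $\kappa$ and the loads are positive. Its lift $\sigma$ is therefore closed, with $\kappa(\sigma)=\kappa(\tau)<1$.

We show that $\sigma$ has a central class. Let $X=Z$ if $Z$ was not contracted, and otherwise let $X$ be a central class of the cluster that became $Z$. Apply Lemma~\ref{lem:conn} to the inner system of $\tau$ and to the inner systems of the chosen clusters inside $\sigma$. Glue the results into a realization of the inner system of $\sigma$. Nodes of central classes are centers of their parts. So any given node of $X$ can be chosen as a center, and Lemma~\ref{lem:glue}(a) gives $f(S)\ge\kappa(\tau)$ for all $S\subseteq V_\sigma$ that meet $X$. By \eqref{eq:weak}, $X$ is central in $\sigma$.

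If $\sigma$ is the whole diagram, then $\Lambda(t)=\eps(t)<1$, which is excluded. Otherwise $\sigma$ is a cluster, and using it in place of the clusters inside it gives a smaller quotient. This proves \eqref{eq:flame}.

Now apply Lemma~\ref{lem:conn} to the quotient, apply the induction hypothesis to each chosen cluster, and glue to obtain $x$. For a cluster $\sigma$, the inner value of $\Lambda$ is $\kappa(\sigma)$. So the induction hypothesis provides a center in each part. By \eqref{eq:flame}, Lemma~\ref{lem:glue}(b) applies to every part.

If $|S|$ is odd, then $|S\cap B|$ is odd for some part $B$, and
\[
f(S)\ge f(S\cap B)\ge1 .
\]
The last inequality holds because either $B$ is a single node or the weights inside $B$ lie in its matching polytope. By Edmonds' theorem, $x$ lies in the matching polytope of $G$.

Finally, let $X$ attain $\Lambda(t)$, and let $Z$ be its image in the quotient. Lifting subdiagrams shows that $\lambda(Z)\ge\Lambda(t)$. Each component of $G$ contains a part in $Z$, and by Lemma~\ref{lem:glue}(a) its center is the required node $u$.

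\emph{Step 3: $\Lambda(t)=\eps(t)=\eps<1$.}
In a convex combination that gives $t$, the perfect matchings of components have total coefficient at least $1-\eps>0$. In particular, the common size of the components is even.

We first show that \emph{every} component has a perfect matching. Mixing $t$ with the empty matching gives an admissible vector $t'$ with $\eps(t')=1$. Steps 1 and 2 apply to $t'$. They give a distribution on matchings that misses, on average, one node in each component. The number of nodes missed in a component is even, so it is sometimes zero. Let $x^0$ be the indicator vector of a perfect matching of $G$. If $\eps=0$, take $x=x^0$.

If $\eps>0$, remove perfect matchings of total coefficient $1-\eps$ from the combination. This writes $t=(1-\eps)t^0+\eps t^1$, with $t^0,t^1$ admissible, $\eps(t^0)=0$ and $\eps(t^1)=1$. The vector $t^s=(1-s)t^0+st^1$ has leak $(s/\eps)p$ and $\eps(t^s)=s$. Let $s_*$ be the largest $s\in[\eps,1]$ with $\Lambda(t^s)=s$.

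The lemma holds for $t^{s_*}$. If $s_*=1$, this follows from Steps 1 and 2. If $s_*<1$, those steps apply for all $s\in(s_*,1]$, and we let $s$ decrease to $s_*$ along a subsequence on which the points converge and the nodes $u$ are fixed. Let $x^*$ be the resulting point, and put
\[
x=(1-\eps/s_*)\,x^0+(\eps/s_*)\,x^* .
\]
This point lies in the matching polytope and has leak $p$. If $S$ contains one of the nodes $u$ chosen for $x^*$, then $f(S)\ge(\eps/s_*)s_*=\Lambda(t)$.
\end{proof}

To prove Proposition~\ref{prop:avg}, treat each connected piece of the diagram separately, and let $t_i$ be the number of edges of $M$ of type $i$. This vector is the average, over the components, of the vectors associated with the restrictions of $M$. So it is admissible. Its prescribed degree on a class is the fraction of that class covered by $M$. Lemma~\ref{lem:match} gives a convex combination of matchings with these degrees. \qed

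\section{Proofs of Propositions \ref{prop:net} and \ref{prop:weights}}\label{app:upper}

\xhdr{Stable colorings give diagonal algebras}
Stability says that each product $P_{X_1}A\cdots P_{X_k}A$ has a diagonal that is constant on color classes. The diagonal of $AP_YA$ counts neighbors in $Y$, so $A$ preserves the vectors that are constant on classes. Hence every product of $A$, $J$ and projections that involves $J$ is a linear combination of the matrices $P_XJP_Y$. So these generators give a diagonal algebra whose classes are the color classes. With edge weights, the same argument applies to the adjacency matrices $A_\omega$ of the edges of each weight $\omega$.

\begin{lemma}\label{lem:ge}
In the setting of Proposition~\ref{prop:avg}, the sets $D$ and $D'$ are unions of classes. The size $s(v)$ of the component of $v$ in $G[D]$ is constant on each class in $D$.
\end{lemma}

\begin{proof}
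Apply Proposition~\ref{prop:avg} to a maximum matching that misses $v$. The resulting random matching has expected size $\nu(G)$, so it is always maximum. It misses each node in the class of $v$ with positive probability. So $D$ is a union of classes. The row sums of $WP_D$ give the claim for $D'$, and Lemma~\ref{lem:alg}(b), applied to $P_DWP_D$, gives the claim for $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Let $\varphi(v)$ be $(1-1/s(v))/2$ on $D$, $1$ on $D'$, and $1/2$ elsewhere. The Gallai--Edmonds theorem gives $\nu(G)=\sum_v\varphi(v)$. The decomposition of a disjoint union is the union of the decompositions. By Lemma~\ref{lem:ge}, two nodes with the same stable color, in the same graph or in different graphs, have the same label and the same $\varphi$. So equivalent graphs have the same matching number.

For two graphs with at most $n$ nodes each, the refinement is stable after $2n$ rounds. Walks of length at most $2n$ suffice in each round. Indeed, the difference between the counts at two nodes has the form $a^\top T_{X_1}\cdots T_{X_k}b$, where $T_X$ is the direct sum of the matrices $P_XA$ of their graphs. The span of the vectors $T_{X_1}\cdots T_{X_k}b$ with $k\le K$ has dimension at most $2n$, and it never grows again once it fails to grow.

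Only finitely many colors occur in graphs with at most $n$ nodes. The feature $\mb c_v[k]$ is a polynomial in the values of $g_1,\dots,g_k$ on the colors, and its coefficients are the colored walk counts. For generic values, the finitely many distinct polynomials take distinct values. Since an MLP can realize any function on a finite set, we can choose each round so that the embeddings encode the colors injectively. After $2n$ rounds, the label and $\varphi$ are functions of the embedding.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weights}]
Work in the disjoint union, with weights $w$ and diagonal algebra $\cA$. By Lemma~\ref{lem:ge} and the formula for $\varphi$, we may assume that both graphs have perfect matchings.

A \emph{layer} is a family of disjoint node sets, all with the same number of nodes in each class, whose $0/1$ matrix ``in the same set'' lies in $\cA$. Its sets cover a union of classes. Consider laminar families $\Omega$ of odd sets that contain all singletons and are disjoint unions of layers. Give the sets values $y_B$ that are constant on layers and nonnegative on non-singletons. We require that
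\begin{enumerate}
\item[(i)] $\sum_{B:\,e\in\delta B}y_B\le w_e$ for every edge $e$, which is called \emph{tight} in case of equality;
\item[(ii)] for each non-singleton $B\in\Omega$, the tight edges form a factor-critical graph on the maximal members of $\Omega$ properly contained in $B$.
\end{enumerate}
The singletons with a common very negative value qualify. The choices form finitely many polyhedra, and $\sum y_B$ is at most the weight of any perfect matching. So we can maximize $\sum y_B$.

If two layers share a class, laminarity and the sizes of their sets show that each set of one lies in a set of the other. Hence the maximal members of $\Omega$ form a union of layers. Repeatedly discard layers of maximal non-singletons with value $0$, and then contract the maximal members. The function $\pi(v)=\sum_{B\ni v}y_B$ is constant on classes. An edge $uv$ between different maximal members is tight exactly when $w_{uv}=\pi(u)+\pi(v)$. The edges satisfying this equation form a sum of matrices $P_XA_\omega P_Y$. By Lemma~\ref{lem:alg}(d), Lemma~\ref{lem:ge} therefore applies to the contracted graph $H$ of tight edges.

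Suppose that $H$ has no perfect matching. The components of $H[D]$ expand to odd sets, which form layers by Lemma~\ref{lem:alg}(b,d). Add those not yet in $\Omega$ with value $0$. Raise the value of each of these sets by a small $\eta>0$, and lower the value of each member of $D'$ by $\eta$. A tight edge leaving a component of $H[D]$ ends in $D'$, so all the requirements are preserved. By the Gallai--Edmonds theorem, $\sum y_B$ increases, a contradiction.

So $H$ has a perfect matching. By (ii), it expands to a perfect matching of tight edges that crosses each $B\in\Omega$ exactly once. Each $B$ is connected, so it lies in one of the two graphs. The optimum of each graph is therefore the sum of its values $y_B$. By equivalence, each layer has equally many sets in the two graphs, so the two sums agree.
\end{proof}

\section{Proofs of Propositions \ref{prop:cacti} and \ref{prop:rounds}}\label{app:lower}

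\subsection{Cactus counts}

For a rooted graph $F$, its \emph{rooted count} at $v$ is the number of homomorphisms that send the root to $v$.

\begin{lemma}\label{lem:cactus}
Two graphs are equivalent if and only if they have the same homomorphism counts from all cacti.
\end{lemma}

\begin{proof}
On the disjoint union, let $\mathcal C$ be the span of the rooted counts of cacti. It contains the constants and is closed under products, by gluing at the root. If the diagonals of $\Gamma_1,\dots,\Gamma_k$ are rooted counts of cacti, then the diagonal of $\Gamma_1A\cdots\Gamma_kA$ is the rooted count of a $k$-cycle with those cacti attached. For $k=2$ the cycle is an edge, and for $k=1$ the diagonal is zero. By induction and polynomial interpolation, $\mathcal C$ contains the indicator of every color class in every round.

Conversely, the rooted count of a cactus is a product of such diagonals, one for each block at the root. By induction, it is constant on stable classes. So $\mathcal C$ is exactly the space of functions that are constant on stable classes. Summing its members over each of the two graphs proves the lemma.
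\end{proof}

\subsection{Nested cycles}

Fix $q\ge3$. Every nonempty connected graph has \emph{rank} at least $0$. A connected graph has rank at least $j+1$ if it contains disjoint connected subgraphs $F_1,\dots,F_q$ of rank at least $j$, with an edge between $F_i$ and $F_{i+1}$ for each $i$ modulo $q$. A connected supergraph has at least the same rank. So we may enlarge the $F_i$ until they cover all nodes.

Let $U_0$ be a single root. Let $U_h$ be a rooted $q$-cycle with a copy of $U_{h-1}$ glued by its root to each non-root node. Every cactus is a minor of $U_h$ for suitable $q$ and $h$. Indeed, contracting a cycle puts $q-1$ further cycles at one node, and each cycle can be shortened or reduced to an edge.

\begin{lemma}\label{lem:minor}
If $F$ has rank at least $2h$, then for any two nodes of $F$ there is a minor model of $U_h$ whose root branch set contains both.
\end{lemma}

\begin{proof}
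The case $h=0$ is clear. For $h\ge1$, cover $F$ by $F_1,\dots,F_q$ as in the definition. One of them, say $F_1$, avoids both nodes, and $F-F_1$ is connected. Cover $F_1$ in turn by $F'_1,\dots,F'_q$ of rank at least $2h-2$, numbered so that $F'_1$ is adjacent to $F-F_1$. Take $F'_1\cup(F-F_1)$ as the root branch set. In each other $F'_i$, apply induction to the ends of the two edges that lead to $F'_{i-1}$ and $F'_{i+1}$.
\end{proof}

\subsection{The construction}

Put $\ell=2q+1$. We define graphs $H_j^0$ and $H_j^1$ of even order, with distinguished nodes called \emph{ports}. The graph $H_0^1$ is an edge and $H_0^0$ is two isolated nodes; all their nodes are ports. The \emph{switch} $I_j^b$ is $H_j^b$ together with two adjacent nodes $\alpha,\beta$, both joined to all ports.

The ports of $H_{j+1}^b$ are the pairs $(i,s)\in\mathbb Z_\ell\times\mathbb Z_2$, and we say that $(i,s)$ lies in \emph{column} $i$. For all $i,s,s'$ we add a switch in \emph{slot} $i$, with $\alpha$ joined to $(i,s)$ and $\beta$ joined to $(i+1,s')$. In the slots $i\ne2q$, the switch is $I_j^1$ if $s+s'=0$. In slot $2q$, it is $I_j^1$ if $s+s'=b$. All other switches are $I_j^0$.

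We claim that $H_j^1$ has a perfect matching, while $H_j^0$ has none but acquires one when two suitable ports are deleted. This holds for $j=0$. If it holds for $j$, then both switches have perfect matchings. By parity, a perfect matching of $H_{j+1}^b$ uses both or neither of the edges leaving a switch, and it can use both exactly for $I_j^1$. So the switches $I_j^1$ act as edges between ports, and the others act as non-edges. These edges form one $2\ell$-cycle if $b=1$, and two $\ell$-cycles if $b=0$. Since $\ell$ is odd, the claim follows.

\begin{lemma}\label{lem:rank}
Let $F$ be connected, with a set of marked nodes, possibly empty. If $H_j^0$ and $H_j^1$ have different numbers of homomorphisms from $F$ that send all marked nodes to ports, then $F$ has rank at least $j$.
\end{lemma}

\begin{proof}
The case $j=0$ is trivial. Assume the lemma for $j$. It then also holds for homomorphisms to the switches $I_j^b$ in which specified nodes must go to $\alpha$ or to $\beta$. To see this, fix the preimages of $\alpha$ and $\beta$, and apply the lemma to each component of the rest, marking the neighbors of those preimages.

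Group the homomorphisms $F\to H_{j+1}^b$ by \emph{shape}. A shape specifies which nodes go to ports, the column of each such node, and the slot of each component of the remainder. We call these components \emph{pieces}. Fix a shape for which the count depends on $b$.

Tie two nodes of the same column if they are adjacent to a common piece, and call the classes of the generated equivalence relation \emph{bundles}. All nodes of a bundle go to the same port. If a piece has no neighbor in one of the two columns of its slot, give it a new empty bundle there. The pieces are now the edges of a multigraph on the bundles.

Let a piece $C$ have $a_C+e_C$ permitted maps to $I_j^1$ and $a_C-e_C$ permitted maps to $I_j^0$. If $e_C\ne0$, then $C$ has rank at least $j$. The number of homomorphisms of our shape is
\[
\sum_{s:\,\text{bundles}\to\mathbb Z_2}\ \prod_C\Big(a_C+(-1)^{s(C^-)+s(C^+)+b\cdot\mb 1[C\text{ in slot }2q]}\,e_C\Big),
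\]
where $C^-$ and $C^+$ are the two bundles of $C$. Expand the product according to the set of pieces that contribute $e_C$. The sum over $s$ vanishes unless this set has even degree at every bundle. A term depends on $b$ only if the set has an odd number of pieces in slot $2q$. So the multigraph has a cycle whose pieces all have rank at least $j$, and which has an odd number of pieces in slot $2q$. Empty bundles have degree one and do not lie on it.

Follow this cycle in $F$, moving within each bundle through the pieces that tie its nodes. This gives a closed walk, all of whose column nodes lie in bundles of the cycle. Let $E^*$ be the set of edges of $F$ between slot $2q$ and column $0$. A move within a bundle uses $E^*$ an even number of times, so the walk uses $E^*$ an odd number of times.

For each bundle of the cycle in one of the columns $1,3,\dots,2q-1$, take the union of the bundle and all its adjacent pieces. These sets are connected and disjoint, they have rank at least $j$, and they avoid the ends of $E^*$. Contract each of them. The image of the walk contains a cycle with an odd number of edges from $E^*$.

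This cycle contains a contracted node from each odd column $i\le2q-1$. Otherwise, consider its nodes that come from the columns and slots $0,\dots,i-1$. The edges of the cycle leaving this set would be exactly its edges in $E^*$, and their number would be even. So the cycle passes through at least $q$ contracted sets. Cutting it into $q$ arcs, each containing such a set, shows that $F$ has rank at least $j+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cacti}]
Lemma~\ref{lem:cactus} and Proposition~\ref{prop:net} show that (c) implies (a). It also implies (b), since the one-node cactus counts the nodes.

Suppose that $\cF$ omits a cactus, and choose $q,h$ so that this cactus is a minor of $U_h$. By Lemma~\ref{lem:minor}, every component of every member of $\cF$ has rank less than $2h$. Homomorphism counts multiply over components. So by Lemma~\ref{lem:rank}, the graphs $H_{2h}^0$ and $H_{2h}^1$ have the same counts from $\cF$. They have the same order, and exactly one has a perfect matching. Hence (a) and (b) both fail.
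\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rounds}]
Take $q=3$ and the graphs $H_{r+1}^0$ and $H_{r+1}^1$. The orders satisfy $n_0=2$ and $n_{j+1}=28n_j+70$, so $n_j<5\cdot28^j$.

Let $\cP_0$ consist of a single root. A member of $\cP_j$ is a connected rooted graph that becomes a forest when its root is deleted, with any number of members of $\cP_{j-1}$ then glued by their roots to its nodes.

We first show that, on our two graphs, every function of the node embedding after pass $j$ is a linear combination of rooted counts from $\cP_j$. This is clear for $j=0$. During pass $j$, the state of $u$ in the computation for $v$ is a function of $(v,u)$. We may run this computation on the whole graph, since restricting to the ego network does not change the output at $v$.

Consider patterns with labeled nodes $v$ and $u$, possibly equal, that have a label in each component and become forests when $v$ is deleted, with members of $\cP_{j-1}$ then glued on. The span of their counts contains $\mb 1[u=v]$ and every function of the input features of $u$ and $v$. It is closed under products, by gluing at the labels, and under summation over the neighbors of $u$, by moving the label $u$ to a new pendant node. As the domain is finite, it contains every function of finitely many of its members. The multiset of messages at $u$ is described by neighbor sums of indicator functions. So, by induction on the layers, the span contains every function of the states. Setting $u=v$ proves the claim.

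Next, if a graph consists of a forest with members of $\cP_j$ glued on, then its connected subgraphs have rank at most $j$. For $j=0$ there is no cycle. For $j\ge1$, suppose that $F_1,F_2,F_3$ witness rank at least $j+1$. A cycle through all three lies in one glued pattern. Some $F_i$ avoids the root of that pattern, and so lies in the pattern minus its root. That graph is a subgraph of a forest with members of $\cP_{j-1}$ glued on. So $F_i$ has rank at most $j-1$, a contradiction.

Thus every member of $\cP_r$ has rank at most $r$. By Lemma~\ref{lem:rank}, it has equally many homomorphisms to $H_{r+1}^0$ and $H_{r+1}^1$. Summing the indicator of each embedding value over the nodes shows that the two multisets of embeddings agree.
\end{proof}

\end{document}
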